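# How far the regeneration rate of adaptive Restore can be truncated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Restore samples a density on $\mathbb R^d$ with a Brownian motion that regenerates from a distribution it learns as it runs. In practice the regeneration rate is truncated at a level $K$, chosen as a high quantile of the rate under the target, and it has been suggested that $K$ need only grow like $\log d$. We find the level required for targets whose potential has bounded Hessian, obeys two further derivative bounds, and lies within $O(d)$ of a strongly convex function. In the worst case it is of order $d$. For a product of Gaussian scale mixtures, every level up to a small multiple of $d$ makes the sampler converge to a law almost singular to the target, even when the truncation acts on a set of exponentially small probability. Adaptation is the cause: with the regeneration distribution fixed at its intended limit, a level of order $\sqrt{d\log(d/\epsilon)}$ gives total variation bias at most $\epsilon$. For the strongly log-concave members of the class this smaller level also suffices with adaptation, and order $\sqrt{d\log(1/\epsilon)}$ is necessary. These levels are for $e^{-d}\le\epsilon\le1/64$.

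## 1 Introduction

Continuous-time Monte Carlo methods estimate an expectation $\pi[f]$ by a time average along a process driven by events with a state-dependent rate. The events are easy to simulate by thinning when the rate is bounded. An unbounded rate is therefore often capped, in the hope that a cap which is rarely reached causes little error.

The Restore sampler of Wang et al. (2021) is such a method, and its events are regenerations. McKimm et al. (2022) introduced *adaptive Restore*, which uses the smallest admissible regeneration rate $\kappa^+$ and learns the matching regeneration distribution $\mu^+$. Their Theorem 4.10 shows that the learnt distribution converges to $\mu^+$ almost surely.

That theorem concerns the untruncated rate. Most of their experiments use $\kappa^+\wedge K$ instead, with $K$ a quantile of $\kappa^+$ under $\pi$, typically the $0.9999$-quantile. Their Sections 2.4.2–2.4.3 suggest that, for a given tolerance, $K$ typically grows logarithmically with the dimension.

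Here we ask how much of their theorem survives truncation. The truncated algorithm still converges, to a law $\pi_K$, and we compare $\pi_K$ with $\pi$. We work in a class $\mathcal S_d(\beta)$ of smooth targets with Gaussian tails, defined in Section 2.2, and its strongly log-concave subclass $\mathcal L_d(\beta)$. For a large fixed $\beta$, large $d$ and $e^{-d}\le\epsilon\le1/d$, the level needed for total variation bias $\epsilon$ has the following exact order.

| Regeneration distribution | Every target in $\mathcal L_d(\beta)$ | Worst target in $\mathcal S_d(\beta)$ |
|---|---|---|
| Fixed at $\mu^+$ | $\sqrt{d\log(1/\epsilon)}$ | $\sqrt{d\log(1/\epsilon)}$ |
| Adaptive | $\sqrt{d\log(1/\epsilon)}$ | $d$ |

The last entry is attained by a unimodal product target. Under the quantile rule and in high dimension, the sampler overestimates every coordinate variance of this target, by a factor that can be made as large as we please.

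A second contribution explains why log-concave targets escape this failure. For them, any product of heat operators and Feynman–Kac operators with ground state $\pi$ sends $\pi$ to a function of mass at most one (Proposition 4.3).

Section 2 defines the truncated process and identifies its limit. Section 3 treats the fixed regeneration distribution and proves the square-root lower bound. Section 4 discusses related work and proves the upper bounds under adaptation. Section 5 gives the example, and Section 6 concludes.

## 2 The truncated adaptive Restore process

### 2.1 Definition

Let $d\ge3$ and let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. For a level $K\ge1$, put
$$\tilde\kappa=\frac{\Delta\pi}{2\pi}=\tfrac12\big(|\nabla U|^2-\Delta U\big),\qquad \kappa^\pm=(\pm\tilde\kappa)\vee0,\qquad \kappa_K=\kappa^+\wedge K,\qquad V=\kappa^+-\kappa_K .$$

Fix $a>0$ and a probability measure $\mu_0$. The process $X$ starts from $\mu_0$, moves as a Brownian motion, and carries a finite measure that initially equals $a\mu_0$. At rate $\kappa^-(X_t)$ a unit atom is added to this measure at $X_t$. At rate $\kappa_K(X_t)$ the process regenerates from the normalised measure. This is Algorithm 2 of McKimm et al., with truncation and without forgetting. The pieces of path between regenerations are called *tours*.

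We write $B$ for Brownian motion and $P_t$ for its semigroup. The norms $\|\cdot\|_p$ refer to Lebesgue measure, and $\|\rho-\rho'\|_{\rm TV}=\sup_A|\rho(A)-\rho'(A)|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2 Assumptions

Fix $\beta\ge1$.

**Assumption 1.** $U$ is smooth, and everywhere
$$\|\nabla^2U\|_{\rm op}\le\beta,\qquad|\nabla\Delta U|^2\le\beta^3d,\qquad|\Delta^2U|\le\beta^2d .$$

**Assumption 2.** $U=U_0+U_1$, where $U_0\in C^2$, $\nabla^2U_0\succeq I$ and $\sup U_1-\inf U_1\le\beta d$.

Let $\mathcal S_d(\beta)$ be the class of these targets, and $\mathcal L_d(\beta)$ the subclass with $U_1=0$. The powers of $d$ are those of a product of identical blocks. From now on $\pi\in\mathcal S_d(\beta)$, translated so that $U_0$ is minimal at the origin. We abbreviate
$$D=\beta d,\qquad M=K+D,\qquad r=4\beta\sqrt d,\qquad \Lambda=\frac{K^2}{\beta(K+\beta d)} .$$

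Let $\tau$ be the lifetime of $B$ killed at rate $\kappa_K$, and let $Gf(x)=\mathbb E_x\int_0^\tau f(B_t)\,dt$.

**Lemma 2.1.**

1. $\kappa^-\le D/2$, and $\tilde\kappa(x)\ge d$ for $|x|\ge r$.
2. The function $h=(\tilde\kappa+D)^{1/2}$ satisfies $|\nabla h|\le2\beta$ and $\Delta h\ge-4\beta\sqrt D$.
3. $\bar\tau:=\sup_x\mathbb E_x\tau\le CD^2$, and $\sup_x\mathbb E_x\tau^2<\infty$.

*Proof.* (1) The first claim follows from $|\Delta U|\le D$. For $|x|\ge r$, put $x'=x-\sqrt d\,x/|x|$. The assumptions give
$$\sqrt d\,\big(|x|-\tfrac12\sqrt d\big)-\beta d\le U(x)-U(x')\le\sqrt d\,|\nabla U(x)|+\tfrac12\beta d .$$
Hence $|\nabla U(x)|\ge2\beta\sqrt d$, and the second claim follows.

(2) We have $h^2\ge D/2$ and $|\nabla U|^2\le2h^2$. Insert these bounds and Assumption 1 in
$$2h\nabla h=\nabla^2U\,\nabla U-\tfrac12\nabla\Delta U,\qquad 2h\Delta h=\|\nabla^2U\|_{\rm F}^2+\nabla U\cdot\nabla\Delta U-\tfrac12\Delta^2U-2|\nabla h|^2 .$$

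(3) Looking at one coordinate, $\mathbb P_x(|B_t|\le r)\le r/\sqrt t$. So the time $A$ spent in $\{|x|>r\}$ during $[16r^2,16r^2+1]$ has mean at least $3/4$. Since $\kappa_K\ge1$ there,
$$\mathbb P_x(\tau>17r^2)\le\mathbb E_xe^{-A}\le1-\tfrac34(1-e^{-1}).$$
Iterate with the Markov property. ∎

In particular, the assumptions of McKimm et al. hold, so their theorem applies to the untruncated algorithm for every target considered here.

The operator $G$ has a positive symmetric kernel, so its norm on every $L^p$ is at most $\bar\tau$. On $L^2$ it is the inverse of $-\frac12\Delta+\kappa_K$.

### 2.3 The limiting distribution

The next result is of the kind proved by Benaïm et al. (2018), Mailler and Villemonais (2020) and McKimm et al. We include a short proof because we need it for the truncated rate and for time averages.

**Proposition 2.2.** There are a unique $\lambda>0$ and a unique bounded, continuous, positive probability density $\pi_K$ with $\pi_K=\lambda G(\kappa^-\pi_K)$. For every $a$, every $\mu_0$ and every bounded measurable $f$,
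$$\frac1t\int_0^tf(X_s)\,ds\to\pi_K[f]\quad\text{almost surely.}$$

*Proof.* In this proof constants may depend on all the parameters.

The operator $\mathcal Af=G(\kappa^-f)$ is self-adjoint and positive definite on $L^2(\kappa^-dx)$. This space is nontrivial because $\pi[\tilde\kappa]=0$. Since $\kappa^-$ is bounded with compact support, $\mathcal A$ is compact by Rellich's theorem. The kernel of $G$ is at most $C|x-y|^{2-d}$, so by Young's inequality some power $\mathcal A^j$ maps $L^2(\kappa^-dx)$ boundedly into $C_b(\mathbb R^d)$.

Let $\phi_i\in C_b(\mathbb R^d)$ be an orthonormal basis of eigenfunctions, with decreasing eigenvalues $\theta_i$. By the Perron–Frobenius theorem, $\theta_1>\theta_2$, and $\phi_1$ is the only positive eigenfunction up to scale. Take $\lambda=1/\theta_1$ and $\pi_K\propto\phi_1$. Let $\mu_K$ be the probability density proportional to $\kappa^-\pi_K$.

Let $m_n$ be the measure carried after $n$ tours, $|m_n|$ its mass, and $\nu_n=m_n/|m_n|$. Write $\mathbb E_n$ for expectation given these tours. Then $\mathbb E_nm_{n+1}[f]=m_n[f]+\nu_n[\mathcal Af]$. By Lemma 2.1, the number of atoms added in a tour has uniformly bounded conditional second moment. The strong law for martingales therefore gives, for bounded $f$,
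$$m_n[f]=\sum_{l<n}\nu_l[\mathcal Af]+o(n).\tag{1}$$

All added atoms lie in a fixed compact set, so $y_n:=m_n[\phi_1]$ is between two constant multiples of $|m_n|$. By (1), both are of order $n$.

For $i\ge2$, the sequence $z_n=m_n[\phi_i]/y_n$ is bounded, and
$$z_{n+1}-z_n=(m_{n+1}-m_n)[\phi_i-z_n\phi_1]/y_{n+1}.$$
Replacing $y_{n+1}$ by $y_n$ changes the conditional mean by $O(|m_n|^{-2})$. Hence
$$\mathbb E_nz_{n+1}^2\le z_n^2-2(\theta_1-\theta_i)\frac{z_n^2}{|m_n|}+\frac C{|m_n|^2}.$$
The last term is summable. By the almost-supermartingale theorem of Robbins and Siegmund (1971), $z_n^2$ converges and $\sum z_n^2/|m_n|<\infty$. Thus $z_n\to0$, and so $\nu_n[\phi_i]\to0$.

Suppose $f$ is bounded with $\mu_K[f]=0$. Then $\mathcal A^jf$ is a uniform limit of combinations of $\phi_2,\phi_3,\dots$, so $\nu_n[\mathcal A^jf]\to0$. Applying (1) $j$ times gives $\nu_n[f]\to0$. It follows that $\nu_n[f]\to\mu_K[f]$ for every bounded $f$.

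By the martingale strong law again, the integral of $f(X_s)$ over the first $n$ tours is $n\mu_K[Gf]+o(n)$. Finally, $\mu_K[Gf]/\mu_K[G1]=\pi_K[f]$. ∎

Put $q=\kappa_K-\lambda\kappa^-$. The density $\pi_K$ lies in $W^{2,2}(\mathbb R^d)$ and satisfies
$$\tfrac12\Delta\pi_K=q\pi_K,\qquad \pi_K(x)=\mathbb E_x\Big[e^{-\int_0^tq(B_s)ds}\,\pi_K(B_t)\Big].\tag{2}$$
As $q$ is Lipschitz, $\pi_K\in W^{3,p}_{\rm loc}$ for all finite $p$, and in particular $\pi_K\in C^2$.

Integrating the first equation against $\pi$ gives $(1-\lambda)\int\kappa^-\pi\pi_K=\int V\pi\pi_K$. Hence $\lambda\le1$, and
$$-D/2\le\tilde\kappa\wedge K\le q\le K.\tag{3}$$

## 3 The square-root scale

### 3.1 A fixed regeneration distribution

**Lemma 3.1.** $\pi(\kappa^+>K)\le e^{-\Lambda/4}$ and $\pi[V]\le4D^2e^{-\Lambda/4}$.

*Proof.* Let $0<s\le1/(2\beta)$ and $\theta=2s-\beta s^2$. The map $x\mapsto x-s\nabla U(x)$ is a diffeomorphism, and it decreases $U$ by at least $\frac\theta2|\nabla U|^2$. Since $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, its log-Jacobian is at least
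$$-s\Delta U-s^2\beta^2d\ge-\tfrac\theta2\Delta U-\theta^2\beta^2d.$$
Changing variables in $\int\pi=1$ gives $\pi[e^{\theta\tilde\kappa}]\le e^{\theta^2\beta^2d}$.

Choose $s$ so that $\theta=K/(2\beta M)$. Then $\pi[e^{\theta(\tilde\kappa-K)}]\le e^{-\Lambda/4}$ and $1/\theta\le4D^2$, which give both claims. ∎

The minimal regeneration distribution is $\mu^+\propto\kappa^-\pi$. Restore with rate $\kappa_K$ and this fixed regeneration distribution has invariant density $\hat\pi_K\propto G(\kappa^-\pi)$.

**Proposition 3.2.** For $\pi\in\mathcal S_d(\beta)$, we have $\|\hat\pi_K-\pi\|_{\rm TV}\le CD^4e^{-\Lambda/4}$.

*Proof.* Since $(-\frac12\Delta+\kappa_K)\pi=(\kappa^--V)\pi$, we have $G(\kappa^-\pi)=\pi+G(V\pi)$. The last term is nonnegative and has mass at most $\bar\tau\,\pi[V]$. ∎

### 3.2 A lower bound for every strongly log-concave target

We use standard facts from Bakry et al. (2014). If $\nabla^2U\succeq I$, then $\pi$ has Poincaré constant at most $1$, and a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. Poincaré constants are subadditive under convolution.

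**Theorem 3.3.** Let $\nabla^2U\succeq I$ and $e^{-d}\le\epsilon\le1/64$. Let $\rho$ be $\pi_K$, or an invariant law of any Brownian motion Restore process whose rate is at most $K$. If $\|\rho-\pi\|_{\rm TV}\le\epsilon$, then
$$K\ge\tfrac1{120}\sqrt{d\log(1/\epsilon)} .$$

*Proof.* We have $\rho\ge e^{-Kt}P_t\rho$ for all $t$. For $\pi_K$ this follows from (2) and (3). For an invariant law it follows by keeping only the paths with no regeneration.

Put $L=\log(1/\epsilon)$, so that $4<L\le d$. Translate so that $\xi\sim\pi$ has mean zero, and let $s^2=\mathbb E|\xi|^2\le d$. The set $A=\{|x|>s+\sqrt{2L}\}$ has $\pi(A)\le\epsilon$.

The variable $|\xi+B_t|^2$ has mean $s^2+td$. By the Poincaré inequality its standard deviation is at most $2(1+t)\sqrt d$. Take $t=60\sqrt{L/d}$. Since $d\ge5$, we have $d-2\sqrt d\ge d/10$, and therefore
$$s^2+td-2(1+t)\sqrt d\ge s^2+5\sqrt{dL}\ge(s+\sqrt{2L})^2 .$$
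Cantelli's inequality gives $P_t\pi(A)\ge1/2$. Thus
$$2\epsilon\ge\rho(A)\ge e^{-Kt}(\tfrac12-\epsilon)\ge\tfrac14e^{-Kt},$$
and $Kt\ge L-\log8\ge L/2$. ∎

So a logarithmic level fails already for the standard Gaussian, whatever the regeneration distribution.

## 4 Theory for the adaptive process

### 4.1 Summary and related work

Two earlier results on truncation are closest to ours. Wang et al. (2021, Theorem 30) bound the bias for a fixed regeneration distribution and a rate bounded away from zero; Proposition 3.2 is in the same spirit. Rudolf and Wang (2021, Theorem 31) bound in $L^2$ the effect of truncation on the ground state of a killed process, and deduce an $L^1$ bound in a one-dimensional example. Their spectral approach is the model for part (2) of Theorem 4.5. Passing from $L^2$ to $L^1$ costs a factor exponential in $d$, and Section 5 shows that this loss is real.

Ground states are known to be very sensitive to remote perturbations when the spectral gap is tiny (Simon, 1985). In our example the gap is bounded below uniformly in $d$. The high-dimensional difficulties of diffusion Monte Carlo described by Nemec (2010) come from a finite population, whereas our bias persists with infinitely many atoms. In a different setting, Tanzi and Tenaglia (2026) study the stability of quasi-stationary measures for products of mixing Markov chains.

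For log-concave targets we avoid the exponential loss in two steps. We first dominate the discarded killing $V\pi_K$ by a small multiple of the heat flow of $\pi_K$. Iterating this bound produces alternating products of two semigroups, and we then show that such products cannot increase the mass of $\pi$.

### 4.2 Dominating the discarded rate

The first lemma uses the method of Cheng and Yau (1975).

**Lemma 4.1.** The function $w=\log\pi_K$ satisfies $|\nabla w|\le4\sqrt M$.

*Proof.* The function $q$ is constant on $\{h>\sqrt M\}$. By Lemma 2.1 and $\lambda\le1$, its Lipschitz constant is at most $l=4\beta\sqrt M$.

Let $z=|\nabla w|^2$, so that $\Delta w=2q-z$. Bochner's identity and $\|\nabla^2w\|_{\rm F}^2\ge(\Delta w)^2/d$ give, in distributions,
$$\tfrac12\Delta z\ge\frac{(z-2q)^2}d-2l\sqrt z-\nabla w\cdot\nabla z .$$

Let $\zeta=1-|x|^2/R^2$, and let $Z$ be the maximum of $\zeta^2z$ on $\{|x|\le R\}$. Suppose $Z\ge4K$. The display bounds $\Delta(\zeta^2z)$ below by a continuous function. That function is nonpositive at the maximiser, since otherwise $\zeta^2z$ would be strictly subharmonic nearby.

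At the maximiser we also have $\zeta\nabla z=-2z\nabla\zeta$ and $z-2q\ge z/2$. Substituting, and multiplying by $\zeta^2$, gives
$$\frac{Z^2}{4d}\le2lZ^{1/2}+\frac{4Z^{3/2}}R+\frac{(12+2d)Z}{R^2}.$$
Letting $R\to\infty$ yields $\sup z\le\max\{4K,(8dl)^{2/3}\}\le16M$. ∎

**Lemma 4.2.** If $\Lambda\ge4$, there are a number $\delta\le CDe^{-c\Lambda}$ and a countable convex combination $\bar P$ of the operators $P_t$ such that
$$V\pi_K\le\delta\,\bar P\pi_K .$$

*Proof.* Let $dY_t=\nabla w(Y_t)\,dt+dB_t$ with $Y_0=x$. By (2), Girsanov's theorem and Jensen's inequality,
$$P_t\pi_K(x)=\pi_K(x)\,\mathbb E\,e^{\int_0^tq(Y_s)ds}\ge\pi_K(x)\exp\int_0^t\mathbb E\,q(Y_s)\,ds.\tag{4}$$

Itô's formula and Lemmas 2.1 and 4.1 give
$$h(Y_t)\ge h(x)-10\beta\sqrt M\,t-N_t,$$
where $N$ is a martingale with $\mathbb EN_t^2\le4\beta^2t$. The inequality $(y-u)_+\le y^2/(4u)$ shows that $\mathbb E(N_t-2\beta\sqrt M\,t)_+\le\beta/(2\sqrt M)$.

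By (3), $K-q\le(M-h^2)_+\le2\sqrt M(\sqrt M-h)_+$. Therefore
$$K-\mathbb E\,q(Y_t)\le2\sqrt M\big(\sqrt M-h(x)+12\beta\sqrt M\,t\big)_++\beta.\tag{5}$$

Suppose $V(x)>0$, that is, $h(x)>\sqrt M$. Choose the integer $j\ge1$ with
$$(j-1)\frac K{8\sqrt M}\le h(x)-\sqrt M<j\frac K{8\sqrt M}.$$
Then $V(x)=h(x)^2-M\le Mj^2$.

Put $t_0=K/(96\beta M)$. For $t\le jt_0$, the right side of (5) is at most $K/4+\beta$. This is at most $K/2$, because $K\ge\beta\Lambda\ge4\beta$. So (4) gives $P_{jt_0}\pi_K(x)\ge e^{j\Lambda/192}\pi_K(x)$. Hence, everywhere,
$$V\pi_K\le M\sum_{j\ge1}j^2e^{-j\Lambda/192}P_{jt_0}\pi_K .$$
Since $M\le4D\Lambda$, the coefficients sum to at most $CDe^{-c\Lambda}$. ∎

### 4.3 Switching the killing on and off

We need two facts about the Wasserstein distance $W_2$. We use them only for positive $C^1$ densities with Gaussian decay whose log-gradients grow at most linearly.

First, if $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$, then for $s\le t$
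$$W_2(\rho_s,\rho_t)\le\int_s^t\rho_u[|v_u|^2]^{1/2}du\tag{6}$$
(Ambrosio et al., 2008, Theorem 8.3.1).

Second, let $\Psi$ be convex and $C^2$ with bounded Hessian, and let $\mathcal F(\rho)=\rho[\log\rho+\Psi]$. Then
$$\mathcal F(\rho)-\mathcal F(\rho')\le W_2(\rho,\rho')\;\rho\big[|\nabla\log\rho+\nabla\Psi|^2\big]^{1/2}.\tag{7}$$
This is the HWI inequality of Otto and Villani (2000, Theorem 3). The case $\Psi=0$ follows from $\Psi=\varepsilon|x|^2$ by letting $\varepsilon\to0$.

**Proposition 4.3.** Let $\pi\in\mathcal L_d(\beta)$. For every $T>0$ and every deterministic step function $\chi:[0,T]\to\{0,1\}$,
$$Z:=\mathbb E_{B_0\sim\pi}\exp\Big(-\int_0^T\chi(t)\,\tilde\kappa(B_t)\,dt\Big)\le1 .$$

*Proof.* In this proof constants may depend on $U$, $d$ and $T$.

*Step 1: the interpolating densities.* Let $f$ and $g$ be the Feynman–Kac solutions of
$$\partial_tf=\tfrac12\Delta f-\chi\tilde\kappa f,\quad f_0=\pi,\qquad\quad-\partial_tg=\tfrac12\Delta g-\chi\tilde\kappa g,\quad g_T=1 .$$
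They are continuous, and smooth away from the endpoints and the jump times of $\chi$. Each $\rho_t=f_tg_t/Z$ is a probability density.

Since $\tilde\kappa$ is bounded below, $f_t\le Ce^{-c|x|^2}$ and $g_t\le C$. Jensen's inequality gives $f_t,g_t\ge e^{-C(1+|x|^2)}$.

Both $\nabla U$ and $\nabla\tilde\kappa$ grow at most linearly. Differentiating the Feynman–Kac formula in the starting point therefore gives, for every $y>0$,
$$|\nabla f_t(x)|\le C(1+|x|+y)f_t(x)+C\,\mathbb E[B^*;B^*>y],\qquad B^*=\sup_{s\le T}|B_s-B_0|.$$
Taking $y$ to be a large multiple of $1+|x|$ shows that $|\nabla\log f_t|\le C(1+|x|)$. The same holds for $g_t$. These bounds justify the integrations by parts below, and they make $S$ and $F$ below continuous.

*Step 2: a formula for $\log Z$.* This computation is familiar from the Schrödinger bridge problem (Chen et al., 2016). Put $\phi=\frac12\log(g/f)$, $v=\nabla\phi$ and $u=\frac12\nabla\log\rho$. The equations for $f$ and $g$ give $\partial_t\rho=-\operatorname{div}(\rho v)$ and
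$$\partial_t(\rho\phi)=-\operatorname{div}\big(\phi\rho v+\tfrac14\nabla\rho\big)+\rho\big(\tfrac12|v|^2+\tfrac12|u|^2+\chi\tilde\kappa\big).\tag{8}$$

Define nonnegative functions $\alpha$ and $\ell$ by
$$\alpha(t)^2=\rho_t[|v_t|^2],\qquad \ell(t)^2=\rho_t\big[|u_t+\chi(t)\nabla U|^2\big]=\rho_t\big[|u_t|^2+2\chi(t)\tilde\kappa\big].$$
The last equality is an integration by parts. Define also
$$S(t)=-\tfrac12\rho_t[\log\rho_t],\qquad F(t)=\rho_t\big[\tfrac12\log\rho_t+U\big],$$
and, for $t_1\le t_2$,
$$\Phi(t_1,t_2)=S(t_2)-F(t_1)-\tfrac12\int_{t_1}^{t_2}(\alpha^2+\ell^2)\,dt .$$

We have $\rho_T[\phi_T]=S(T)-\frac12\log Z$ and $\rho_0[\phi_0]=F(0)+\frac12\log Z$. Integrating (8) over space and time gives
$$\log Z=\Phi(0,T).$$
On the diagonal, $\Phi(t,t)=-\rho_t[\log(\rho_t/\pi)]\le0$.

*Step 3: shrinking the interval.* Suppose that $\Phi(0,T)>\varepsilon T$ for some $\varepsilon>0$. Let $(t_1,t_2)$ maximise $\Phi(t_1,t_2)-\varepsilon(t_2-t_1)$ over $0\le t_1\le t_2\le T$. The maximum is positive, so $t_1<t_2$. Choose $s\in(t_1,t_2)$ with
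$$\ell(s)^2<2\varepsilon+\inf_{(t_1,t_2)}\ell^2 .$$

If $\chi(s)=1$, apply (6), and (7) with the convex function $\Psi=2U$:
$$F(s)-F(t_1)\le\ell(s)\int_{t_1}^s\alpha\,dt<\tfrac12\int_{t_1}^s(\alpha^2+\ell^2)\,dt+\varepsilon(s-t_1).$$
So the pair $(s,t_2)$ has a strictly larger value than $(t_1,t_2)$.

If $\chi(s)=0$, apply (6), and (7) with $\Psi=0$:
$$S(t_2)-S(s)\le\ell(s)\int_s^{t_2}\alpha\,dt<\tfrac12\int_s^{t_2}(\alpha^2+\ell^2)\,dt+\varepsilon(t_2-s).$$
So the pair $(t_1,s)$ has a strictly larger value. Both cases contradict maximality, and hence $\log Z\le0$. ∎

### 4.4 The bias

**Lemma 4.4.** There is a ball $\mathcal B$ of volume $|\mathcal B|\le(45\beta)^d(1+\Lambda/d)^d$ whose complement has probability at most $3De^{-\Lambda}$ under both $\pi$ and $\pi_K$.

*Proof.* Let $k=K\wedge d$, $\theta=k/\sqrt d$ and $\psi=\exp\big(\theta\sqrt{r^2+|x|^2}\big)$. Then
$$\tfrac12\Delta\psi\le\tfrac12(\theta^2+\theta d/r)\psi\le\tfrac58k\psi .$$
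By concavity, the bounded functions $\psi_n=\psi/(1+\psi/n)$ satisfy the same inequality. So (2) gives $\pi_K[q\psi_n]\le\frac58k\,\pi_K[\psi_n]$.

Now $q\ge k$ on $\{|x|\ge r\}$ and $q\ge-D/2$ elsewhere. Letting $n\to\infty$ gives $\pi_K[\psi;|x|\ge r]\le3De^{2\theta r}$. The same argument applies to $\pi$, with $\tilde\kappa$ in place of $q$.

Let $\mathcal B$ be the centred ball of radius $2r+\Lambda/\theta$. Since $\Lambda\le K$, this radius is at most $9\beta(1+\Lambda/d)\sqrt d$. A ball of radius $\sqrt d$ has volume at most $5^d$. ∎

**Theorem 4.5.** There are absolute constants $c,C>0$ such that, for all $d\ge3$, $\beta\ge1$ and $K\ge1$:

1. if $\pi\in\mathcal L_d(\beta)$, then $\|\pi_K-\pi\|_{\rm TV}\le C(\beta d)^5e^{-c\Lambda}$;
2. if $\pi\in\mathcal S_d(\beta)$, then $\|\pi_K-\pi\|_{\rm TV}\le e^{C\beta d-c\Lambda}$.

*Proof.* Both bounds are trivial unless $\Lambda$ exceeds a large multiple of $\log D$, which we assume.

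Let $H=-\frac12\Delta+\tilde\kappa$ on $L^2$, and let $R_t=e^{-tH}$, which preserves positivity. We have $H\pi=0$ and
$$\langle\pi f,H(\pi f)\rangle=\tfrac12\int|\nabla f|^2\pi^2 .$$
So $H\ge0$. The Poincaré inequality for $\pi^2$ shows that its spectral gap is at least $1$ in case (1). By the Holley–Stroock perturbation principle, it is at least $e^{-2D}$ in case (2).

By (2), $H\pi_K=(V-(1-\lambda)\kappa^-)\pi_K$. This lies in $L^2$ by Lemma 4.2, so $\pi_K$ is in the domain of $H$. From $H\ge0$ and Lemma 4.2,
$$(1-\lambda)\int\kappa^-\pi_K^2\le\delta\|\pi_K\|_2^2 .$$
On the other hand, $\lambda\le1$ gives
$$\int\kappa^-\pi_K^2\ge\langle\pi_K,G^{-1}\pi_K\rangle\ge\|\pi_K\|_2^2/\bar\tau .$$
Hence $1-\lambda\le\delta\bar\tau$, and
$$-\delta'\pi_K\le H\pi_K\le\delta\bar P\pi_K,\qquad\delta':=\tfrac12D\bar\tau\delta\le CD^4e^{-c\Lambda}.\tag{9}$$

By (2) and (3), $\pi_K\le e^{D/2}P_1\pi_K\le e^{D/2}$, so $\|\pi_K\|_2\le e^{D/4}$. Write $\pi_K=b\pi+g$, where $b>0$ and $g\perp\pi$. Then
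$$\|\pi_K-\pi\|_{\rm TV}\le\pi_K(\mathcal B^c)+\int_{\mathcal B}(\pi_K-b\pi)_++(b-1)_+ .\tag{10}$$

*Case (2).* By (9) and the spectral gap, $\|g\|_2\le e^{2D}(\delta+\delta')\|\pi_K\|_2$. Use Lemma 4.4 and the inequality $1+x\le c^{-1}e^{cx}$, valid for $x\ge0$ and $c\le1$. We obtain
$$\int_{\mathcal B}|g|\le|\mathcal B|^{1/2}\|g\|_2\le e^{CD-c\Lambda}.$$
Moreover $b\,\pi(\mathcal B)\le1+\int_{\mathcal B}|g|$. The claim follows from (10).

*Case (1).* Choose $T=C(D+\Lambda)$ so large that
$$|\mathcal B|^{1/2}\|R_Tg\|_2\le|\mathcal B|^{1/2}e^{-T}e^{D/4}\le e^{-\Lambda}.$$
Then $(\delta+\delta')T\le CD^5e^{-c\Lambda}\le1/2$.

Let $J=\delta\int_0^TR_t\bar P\,dt$. This operator preserves positivity and has norm at most $\delta T$ on $L^2$. By (9),
$$\pi_K=R_T\pi_K+\int_0^TR_tH\pi_K\,dt\le b\pi+R_Tg+J\pi_K .$$
Iterating gives
$$\pi_K\le b\sum_{n\ge0}J^n\pi+\sum_{n\ge0}J^nR_Tg .$$

The operator $J^n$ is $(\delta T)^n$ times an average of products of operators $R_t$ and $P_s$. By the Feynman–Kac formula and symmetry, each such product sends $\pi$ to a function whose integral is one of the numbers $Z$ in Proposition 4.3. So $\int J^n\pi\le(\delta T)^n$, and
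$$\int_{\mathcal B}(\pi_K-b\pi)_+\le2b\delta T+2e^{-\Lambda}.$$

Finally, the left inequality in (9) gives $R_T\pi_K\le e^{\delta'T}\pi_K$. Integrating over $\mathcal B$ yields $b\,\pi(\mathcal B)\le e^{\delta'T}+e^{-\Lambda}$, so $b\le1+CD^5e^{-c\Lambda}$. Now apply (10). ∎

## 5 Example: a product of Gaussian scale mixtures

Fix $\eta\in(0,1/10)$, and consider the spike-and-slab density
$$p=(1-\eta)\,\mathcal N(0,\sigma^2I_3)+\eta\,\mathcal N(0,I_3)$$
on $\mathbb R^3$. Let $\pi$ be the product of $m=\lfloor d/3\rfloor$ copies of $p$ and $d-3m$ standard normal coordinates.

Blocks of dimension three are used because a narrow spike then has small capacity. The next lemma shows that, after a short heat flow, the regeneration rate no longer detects it.

**Lemma 5.1.** Let $e_\sigma(y)=\Delta p(y)/(2p(y))-\frac12(|y|^2-3)$. As $\sigma\to0$, we have $\|P_te_\sigma\|_\infty\to0$ uniformly in $t\in[\eta/2,\eta]$.

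*Proof.* Up to a constant, $-\log p=\frac12|y|^2-v$, where
$$v(y)=\log\big(1+Ae^{-b|y|^2/2}\big),\qquad A=\frac{1-\eta}{\eta\sigma^3},\qquad b=\sigma^{-2}-1 .$$
Thus $e_\sigma=-y\cdot\nabla v+\frac12|\nabla v|^2+\frac12\Delta v$.

We have $|\nabla v|\le b|y|\min\{1,Ae^{-b|y|^2/2}\}$. Hence
$$I:=\int_{\mathbb R^3}|y||\nabla v|\,dy=O\big(b^{-3/2}\log^{5/2}A\big),\qquad\int|\nabla v|^2\le bI .$$
Since $v$ is radially decreasing, integration by parts gives $\int v=I/3$.

In $P_te_\sigma$, move the Laplacian from $v$ onto the heat kernel. The kernel and its Laplacian are bounded uniformly for $t\in[\eta/2,\eta]$. So $\|P_te_\sigma\|_\infty=O\big(\sigma\log^{5/2}(1/\sigma)\big)$. ∎

Fix $\sigma$, depending only on $\eta$, so that $\sigma^2\le\eta/2$ and $P_te_\sigma\le3\eta/2$ for all $t\in[\eta/2,\eta]$.

The function $v$ and all its derivatives are bounded. Hence $\pi\in\mathcal S_d(\beta_0)$ for some $\beta_0$ depending only on $\eta$. By bounded perturbation and tensorisation, both $\pi$ and the normalisation of $\pi^2$ satisfy logarithmic Sobolev inequalities with constants independent of $d$.

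**Theorem 5.2.** There are $c_0>0$ and $d_0$, depending only on $\eta$, such that for all $d\ge d_0$ and $1\le K\le c_0d$,
$$\pi\big(|x|^2\le2\eta d\big)\ge1-e^{-c_0d},\qquad\pi_K\big(|x|^2>(1-4\eta)d\big)\ge1-e^{-c_0d}.$$
In particular, $\|\pi_K-\pi\|_{\rm TV}\ge1-2e^{-c_0d}$.

*Proof.* The first bound is Chernoff's inequality, since $p[|y|^2]\le9\eta/2$.

For the second, we begin by bounding $\lambda$ from below. By (2) and Hardy's inequality,
$$\lambda\int\kappa^-\pi_K^2\ge\frac12\int|\nabla\pi_K|^2\ge\frac{(d-2)^2}8\int\frac{\pi_K^2}{|x|^2}.$$
Lemma 2.1 gives $|x|^2\kappa^-(x)\le8\beta_0^3d^2$. Therefore $\lambda\ge\lambda_0:=1/(576\beta_0^3)$.

Write $x^{(1)},\dots,x^{(m)}$ for the blocks of $x$. Then
$$\tilde\kappa(x)=\tfrac12(|x|^2-d)+\sum_{i\le m}e_\sigma(x^{(i)}).$$
Let $E=\{|x|^2\le(1-4\eta)d\}$. For $x\in E$ and $t\in[\eta/2,\eta]$,
$$P_t\tilde\kappa(x)\le\tfrac12(|x|^2+td-d)+\tfrac12\eta d\le-\eta d .$$

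Use $q\le K$ for $t<\eta/2$, and $q\le K+\lambda\tilde\kappa$ for $t\ge\eta/2$. For $x\in E$ this gives
$$\int_0^\eta P_tq(x)\,dt\le K\eta-\tfrac12\lambda_0\eta^2d .$$

Now integrate the second identity in (2) over $x$. Symmetry of the Feynman–Kac kernel and Jensen's inequality give
$$1=\int\pi_K(x)\,\mathbb E_xe^{-\int_0^\eta q(B_t)dt}\,dx\ge\pi_K(E)\exp\big(\tfrac12\lambda_0\eta^2d-K\eta\big).$$
The second bound follows for any $c_0\le\lambda_0\eta^2/4$. ∎

**Remark.** For this target the $0.9999$-quantile of $\kappa^+$ is of order $\sqrt d$, by the central limit theorem. So Theorem 5.2 covers the quantile rule. It also covers $K=c_0d$, where Lemma 3.1 and Proposition 3.2 show that both $\pi(\kappa^+>K)$ and the bias without adaptation are exponentially small.

When $3$ divides $d$, symmetry shows that every coordinate has variance at most $3\eta/2$ under $\pi$ and at least $1-4\eta-o(1)$ under $\pi_K$. The Laplace pre-transformation of McKimm et al. is then a dilation. The algorithm and the quantile rule are equivariant under dilations, so this does not remove the bias.

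We can now collect the results. Let $K_\epsilon(\pi)$ be the infimum of the levels $K_0\ge1$ such that $\|\pi_K-\pi\|_{\rm TV}\le\epsilon$ for all $K\ge K_0$. Define $\hat K_\epsilon(\pi)$ in the same way from $\hat\pi_K$. Take $\eta=1/20$, so that $\beta_0$, $c_0$ and $d_0$ are absolute constants.

**Corollary 5.3.** For each $\beta\ge1$ there is a constant $C_\beta$ such that the following hold whenever $e^{-d}\le\epsilon\le1/64$.

1. Every $\pi\in\mathcal L_d(\beta)$ satisfies
$$\tfrac1{120}\sqrt{d\log(1/\epsilon)}\le K_\epsilon(\pi)\le C_\beta\sqrt{d\log(d/\epsilon)} .$$
2. The same bounds hold for $\hat K_\epsilon(\pi)$, and its upper bound holds on all of $\mathcal S_d(\beta)$.
3. If $\beta\ge\beta_0$ and $d\ge d_0$, then
$$c_0d\le\sup_{\pi\in\mathcal S_d(\beta)}K_\epsilon(\pi)\le C_\beta d .$$

*Proof.* The lower bounds are Theorems 3.3 and 5.2. For the upper bounds, note that $\Lambda\ge L$ whenever $K\ge2\beta(\sqrt{dL}+L)$. Take $L=C\log(D/\epsilon)$ in Theorem 4.5(1) and Proposition 3.2, and $L=CD$ in Theorem 4.5(2). ∎

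## 6 Discussion

Within the class studied here, the tail of the regeneration rate under the target controls the bias of Restore with the fixed distribution $\mu^+$. It does not control the bias of adaptive Restore. Informally, a tour that should have been killed survives and leaves atoms where the exact process almost never goes, and reinforcement lets their descendants take over. Proposition 4.3 rules out this amplification for the strongly log-concave targets.

There is a simple remedy within the class. The algorithm already thins its addition events at rate $\sup\kappa^-$, which is at least $d/2$ both on $\mathcal L_d(\beta)$ and in our example. For these targets, raising $K$ to $C_\beta d$ makes the bias exponentially small, and multiplies the number of rate evaluations per unit time by at most a factor depending only on $\beta$.

Our results have limits. For fixed $\epsilon$, the bounds in Corollary 5.3(1) differ by a factor $\sqrt{\log d}$; they match once $\epsilon\le1/d$. We do not know whether the third- and fourth-derivative bounds are needed in Theorem 4.5. The constants in Theorem 5.2 are not optimised, so it says nothing about the low-dimensional experiments of McKimm et al. Finally, we have studied only the limit of the algorithm without forgetting, and not the time needed to reach it.
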